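# The Optimal Sample Complexity of Best Arm Identification with Switches

Claude

*Autonomous unpublished manuscript*

### Abstract

We study best arm identification in a $K$-armed bandit whose means may move at every step and whose best arm switches at most $N-1$ times in $T$ steps. The sample complexity, as defined by Allesiardo, Féraud and Maillard, counts both samples and wrong recommendations. Their algorithm SER4 keeps it below $O(\Delta^{-2}\sqrt{NKT\log(KT)})$, where $\Delta$ is the gap. We determine its minimax value, up to universal constants, for every $N\ge2$ and every profile of gaps in $(0,1/4]$:
$$\Theta\Big(\min\Big\{T,\ \sqrt{NT\,H\,(1+\mathrm{Ent})}\Big\}\Big).$$
Here $H$ is the sum of the inverse squared gaps and $\mathrm{Ent}$ is the gap entropy. One algorithm attains this rate for all profiles without knowing the gaps. In particular, it achieves $O(\Delta^{-1}\sqrt{NKT})$ when all gaps are at least $\Delta$. If $N$ and $T$ are also unknown, the bound increases by an additive term $O(NH\log N)$.

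## 1 Introduction

In a multi-armed bandit, a player learns about $K$ arms by observing the reward of one arm at a time. She may want to collect rewards, in which case she is judged by her *regret*. She may instead want to know which arm is best, in which case she is judged by her *sample complexity*. When the best arm can change, the second task never ends: frequent checks waste samples, while rare checks leave an outdated recommendation in place. This paper determines the best compromise.

In the **stationary** problem, the basic measure of difficulty is the sum $H$ of the inverse squared gaps [9, 13]. Chen and Li [7] conjectured that the instance-wise complexity at risk $\delta$ is $H(\log(1/\delta)+\mathrm{Ent})$, where the *gap entropy* $\mathrm{Ent}$ measures how $H$ is spread over scales. Chen, Li and Qiao [8] proved much of this conjecture, and it was settled in 2026 [3, 16]. An algorithm that must be correct on all instances also pays a term $\Delta^{-2}\log\log(1/\Delta)$ [10]. These results rely on the means being constant.

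In the **switching bandit** problem, the regret is well understood. EXP3.S [4] achieves $\tilde O(\sqrt{NKT})$ when $N$ is known. Adaptation to an unknown number of changes was obtained for distribution changes [5], then for best arm switches [1, 15], and recently for oblivious adversaries [17]. If all gaps are at least $\Delta$, a regret of $\tilde O(\sqrt{NKT})$ implies $\tilde O(\sqrt{NKT}/\Delta)$ suboptimal plays. However, these algorithms observe a reward at every step, and the resulting bound treats every arm as if it had the smallest gap.

**Identification with switches** was introduced by Allesiardo, Féraud and Maillard [2]. Their algorithm SER4 restarts a shuffled elimination procedure with probability $\varphi$ at each step. Theorem 2 of [2] bounds its sample complexity by
$$O\Big(\frac{\varphi TK}{\Delta^2}\log\frac{KT}{\Delta}+\frac N\varphi\Big).$$
This gives $O(\Delta^{-2}\sqrt{NKT\log(KT)})$ when $N$ and $T$ are known, and $O(\Delta^{-1}\sqrt{NKT\log(KT/\Delta)})$ when $\Delta$ is known too. We are not aware of a later improvement for this criterion, or of a matching lower bound.

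**Our contribution.** We replace this theorem by matching upper and lower bounds of order $\min\{T,\sqrt{NTH(1+\mathrm{Ent})}\}$.

- With the same prior knowledge as SER4, the bound is smaller by a factor $\Delta^{-1}\sqrt{\log(KT)}$ when all gaps are equal. A further factor of up to $\sqrt K$ is gained when few arms are close to the best.
- The gap entropy is necessary. In contrast, the terms $\log(1/\delta)$ and $\log\log(1/\Delta)$ of the stationary problem have no counterpart, although the algorithm does not know the gaps.
- A version with no parameter is optimal whenever $T\ge NH\log^2N$, and is within a factor $O(\sqrt{\log N})$ of optimal otherwise.

Section 2 defines the problem. Section 3 presents the algorithm and its guarantees, and Section 4 gives the lower bound. The proofs are in the appendix.

## 2 Setting

**The problem.** There are $K\ge2$ arms. The rewards $y_k(t)\in[0,1]$ are independent, with means $\mu_k(t)$, and their distributions are fixed before the game. At each step the best arm $k^*(t)$ is unique, and the gap of arm $k$ is
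$$\Delta_k(t)=\mu_{k^*(t)}(t)-\mu_k(t).$$
A *segment* is a maximal interval on which $k^*(t)$ is constant. There are at most $N$ segments in $\{1,\dots,T\}$. The means may vary inside a segment.

**The sample complexity.** At step $t$ the player recommends an arm $k_t$. She then either observes the reward of one arm of her choice ($s(t)=1$) or observes nothing ($s(t)=0$). Following Definition 1 of [2],
$$\mathrm{SC}=\sum_{t=1}^T\big(s(t)+\mathbf 1\{k_t\ne k^*(t)\}\big).$$
Note that $\mathrm{SC}\le2T$.

**The gap profile.** A profile is a vector $\mathbf g$ with $0<g_1\le\dots\le g_{K-1}\le1$. For integers $r\ge0$, let
$$G_r=\{i:2^{-r-1}<g_i\le2^{-r}\},\qquad H_r=\sum_{i\in G_r}g_i^{-2},\qquad n_r=|\{i:g_i\le2^{-r}\}|.$$
With the gap entropy of [7], we set
$$H=\sum_rH_r,\qquad \mathrm{Ent}=\sum_{r:H_r>0}\frac{H_r}H\log\frac H{H_r},\qquad \mathcal H=H(1+\mathrm{Ent}).$$
For the flat profile $g_i=\Delta$, we have $\mathcal H=(K-1)/\Delta^2$.

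**Assumption 1** (Instantaneous gaps). *For all $t$ and $i$, the $i$-th smallest gap among the suboptimal arms at step $t$ is at least $g_i$.*

The ranking of the suboptimal arms may thus change at every step. Our upper bound needs only an averaged condition, which also exempts the first $b\ge0$ steps of each segment.

**Assumption 2** (Mean gaps). *Let $r\ge0$, and let $I$ be an interval of length at least $4^r$ that lies in a segment and avoids its first $b$ steps. Then at most $2n_r$ suboptimal arms satisfy $\frac1{|I|}\sum_{t\in I}\Delta_k(t)\le2^{-r-1}$.*

Assumption 1 implies Assumption 2 with $b=0$. Indeed, each such arm has a gap of at most $2^{-r}$ on at least half of $I$, and at any step at most $n_r$ suboptimal arms have such a gap.

Logarithms are natural, and $\mathrm{Log}\,u=\max\{1,\log u\}$. All hidden constants are universal.

## 3 Tracking the Best Arm with Audits and Elections

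### 3.1 The algorithm

SUCCESSIVE ELIMINATION WITH AUDITS (SEA, Algorithm 2) always recommends its current *champion* $\hat k$. It samples only during *checks*, which start at random times like the resets of SER4.

**Two eliminations in parallel.** A check runs two copies of Algorithm 1. The *audit* tries to confirm the champion cheaply. It may err with constant probability, since an error only postpones a correction. The *election* looks for the best arm at high confidence, and it alone can replace the champion. Separating search from verification is also the idea of [12] in stationary problems.

Each step of a check receives one of four types, independently and uniformly: reference or exploration, for the audit or for the election. Both copies count every step, but each samples only on its own steps.

**A moving reference.** As in [13], level $r$ removes the arms that are worse than a reference by about $2^{-r}$. In the audit, the reference is $\hat k$, which is never removed. The election cannot rely on a fixed reference, because a nearly optimal arm may become poor without any switch. Its reference is the arm played by a regret minimizer, TSALLIS-INF. This minimizer is restarted on the active set at each level and is updated only on the election's reference steps.

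**Lemma 1** (Zimmert and Seldin [18, Theorem 1]). *On $m$ arms with rewards in $[0,1]$, the anytime algorithm* TSALLIS-INF *with importance-weighted estimators has expected regret at most $4\sqrt{mn}+1$ after $n$ rounds, against any fixed arm and any oblivious adversary.*

**Learning the risks.** Chen, Li and Qiao [8] give each level a risk proportional to its workload, normalized by a known or guessed complexity. Our audits learn these proportions from earlier audits, in the manner of count-based universal codes [14]. Let $x_r$ be the workload defined in Algorithm 1. With the values of $X_r$, $B$ and $D$ from Algorithm 2 at the start of the check, the risks are
$$\delta_r=\frac{X_r+x_r}{4(B+D)}\quad\text{(audit)},\qquad\qquad \delta_r=\frac{N_0\,x_r}{T}\quad\text{(election)}.\tag{1}$$

---

**Algorithm 1** ELIMINATE (audit or election), with $a=2^{26}$

- $S=[K]$, $r=0$
- **While** $|S|>1$:
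  - Set $x_r=4^r(|S|-1)$, $\ell_r=\lceil a\,x_r\,\mathrm{Log}(1/\delta_r)\rceil$, and $Z_k=0$ for all $k\in S$.
  - **For** each of the next $\ell_r$ steps:
    - On a reference step of this copy, sample the reference arm, get $y$, and add $4y$ to every $Z_k$.
    - On an exploration step of this copy, sample a uniform $k\in S$, get $y$, and subtract $4|S|y$ from $Z_k$.
  - Remove from $S$ every $k$ with $Z_k\ge2^{-r}\ell_r/4$ (except $\hat k$ in an audit).
  - $r=r+1$

---

**Algorithm 2** SUCCESSIVE ELIMINATION WITH AUDITS (SEA)

- **Input:** the horizon $T$ and an integer $N_0\ge1$. Set $\hat k=1$.
- **For** each epoch $M=N_0,2N_0,4N_0,\dots$:
  - Set $X_r=0$ for all $r\ge0$.
  - **Until** the champion has changed $M$ times in this epoch:
    - Set $B=\sum_rX_r$ and $D=K+\lfloor B/(16M)\rfloor$.
    - With probability $1-1/D$, let the current step pass without sampling.
    - Otherwise, start a check at the current step:
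      - Run an audit and an election until one of them stops or $D$ steps have elapsed.
      - If the election has stopped with exactly one arm, make this arm the champion.
      - Add to each $X_r$ the number of steps of the check during which the audit was at level $r$.

---

Thus $B$ is the number of samples used so far in the epoch. Checks become rarer as samples accumulate, and more frequent again when a new epoch starts.

### 3.2 Analysis

**Theorem 1.** *Under Assumption 2, for $1\le N_0\le N$,* SEA *satisfies*
$$\mathbb E[\mathrm{SC}]=O\Big(\sqrt{NT\mathcal H}+NH\log\frac N{N_0}+Nb\Big).$$
*In particular, under Assumption 1 and with $N_0=N$, we have $\mathbb E[\mathrm{SC}]=O(\sqrt{NT\mathcal H})$.*

If all gaps are at least $\Delta$, the latter bound is $O(\sqrt{NKT}/\Delta)$. If moreover at most one suboptimal arm at a time has a gap below $1/4$, it is $O(\sqrt{NT(\Delta^{-2}+K)})$.

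Both inputs can be removed.

**Corollary 1.** *Restart* SEA *with $N_0=1$ on successive periods of lengths $1,2,4,\dots$ Under Assumption 1, for all $T$, $N$ and $\mathbf g$,*
$$\mathbb E[\mathrm{SC}]=O\Big(\sqrt{NT\mathcal H}+\min\big\{NH\log N,\ \sqrt{NTH\log N}\big\}\Big).$$

The gap $\Delta$ of [2] is an average over round-robins. The analysis of SER4 uses it after each reset, hence from arbitrary starting times. Theorem 1 covers this notion too.

**Corollary 2.** *Let $\tau_0\ge1$ be an integer and $\Delta\in(0,1]$. Suppose that*
$$\frac1\tau\sum_{i=1}^\tau\frac1{|I_i|}\sum_{t\in I_i}\Delta_k(t)\ge\Delta$$
*for every suboptimal arm $k$ and all consecutive intervals $I_1,\dots,I_\tau$ in a segment such that $\tau\ge\tau_0$ and $K=|I_1|=\dots=|I_{\tau_0}|\ge\dots\ge|I_\tau|\ge2$. Then, with $N_0=N$,*
$$\mathbb E[\mathrm{SC}]=O\Big(\frac1\Delta\sqrt{NKT(1+\tau_0\Delta)}\Big).$$

**Remark 1.** In [2], $\tau_0$ is of order $\log(KT)$. The bound of Corollary 2 is therefore never of larger order than that of SER4 tuned with the true $\Delta$. It has no logarithm once $\Delta\le1/\log(KT)$.

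## 4 A Matching Lower Bound

**Theorem 2.** *Let $N\ge2$, $T\ge1$ and $g_{K-1}\le1/4$. For every player, even one who knows $N$, $T$ and $\mathbf g$, some Bernoulli environment with at most $N$ segments satisfies Assumption 1 and*
$$\mathbb E[\mathrm{SC}]=\Omega\big(\min\{T,\sqrt{NT\mathcal H}\}\big).$$
*This remains true if the player also observes the reward of $k_t$ for free.*

Theorems 1 and 2, with $\mathrm{SC}\le2T$, give the announced characterization.

**Corollary 3.** *For $N\ge2$ and $g_{K-1}\le1/4$, the minimax expected sample complexity under Assumption 1 is $\Theta(\min\{T,\sqrt{NT\mathcal H}\})$. With $N_0=N$,* SEA *attains it for all these profiles simultaneously.*

**Remark 2.** Take $4^{R-r}$ gaps equal to $2^{-r}$ for each $r=2,\dots,R$. Then $\mathrm{Ent}=\log(R-1)$, which is of order $\log\log K$. Hence no algorithm achieves $O(\sqrt{NTH})$ for all profiles.

**Remark 3.** The same rate is the minimax number of suboptimal plays in the ordinary bandit game. For the upper bound, play the sampled arm during checks and the champion otherwise. For the lower bound, use the last sentence of Theorem 2.

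## 5 Conclusion

Tracking a switching best arm costs $\sqrt{NTH(1+\mathrm{Ent})}$, capped at $T$, and this rate can be reached without knowing the gaps. Two limitations remain. When $N$ is unknown and $T<NH\log^2N$, we do not know whether the additional term of Corollary 1 is necessary. Also, our constants were chosen to keep the proofs short and are far too large for practical use.

## A Technical results

### A.1 Proof of Theorem 1

Steps 1 to 4 study a single check. Step 5 bounds the cost of an epoch, Step 6 bounds the number of changes of champion, and Step 7 sums over the epochs.

If $T\le2N\mathcal H$, the claim follows from $\mathrm{SC}\le2T$. We therefore assume $T>2N\mathcal H$, so that $K\le2H\le T$. Write $\Lambda=T/N_0$. Call a step *early* if it is among the first $b$ steps of its segment. We use $x_r\le\ell_r\le2a\,x_r\mathrm{Log}(1/\delta_r)$ and, for $u,v,x>0$,
$$\mathrm{Log}(uv)\le\mathrm{Log}\,u+\mathrm{Log}\,v,\qquad x\,\mathrm{Log}(u/x)\le x\,\mathrm{Log}(u/v)+v.\tag{2}$$

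Each copy of Algorithm 1 uses only the step types, its own randomness and its own observations. Its *uninterrupted run*, continued virtually after the check ends, is therefore well defined. Steps 1 to 3 concern these runs, conditionally on the history before the check.

**Step 1. One level.**

Condition on the past at the start of a level $r$. Suppose that its interval $I$ lies in a segment whose best arm $k^*$ belongs to $S$. We show the following.

- (i) In either copy, $k^*$ is removed with probability at most $\delta_r$.
- (ii) In an election, or in an audit with $\hat k=k^*$, an arm of $S$ whose mean gap on $I$ exceeds $2^{-r-1}$ survives with probability at most $1/64$.

Write $q=|S|-1$, $\epsilon=2^{-r}$ and $\ell=\ell_r$. Let $\nu_t$ be the expected reward, given the past, of the reference arm that would be sampled at step $t$. Then $\nu_t\le\mu_{k^*}(t)$. The increment $z_t$ of $Z_k$ is at most $4$. Its conditional mean is $\nu_t-\mu_k(t)$, and its conditional second moment is at most $4+4|S|\le12q$.

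For (i), take $k=k^*$ and $\theta=\epsilon/(96q)$. Since $e^u\le1+u+u^2$ for $u\le1$, the conditional expectation of $e^{\theta z_t}$ is at most $e^{12q\theta^2}$. Hence
$$\mathbb P(Z_{k^*}\ge\epsilon\ell/4)\le e^{\ell(12q\theta^2-\theta\epsilon/4)}=e^{-\ell/(768x_r)}\le\delta_r.$$

For (ii), write
$$Z_k=\sum_{t\in I}\Delta_k(t)-R+\Xi,\qquad R=\sum_{t\in I}(\mu_{k^*}(t)-\nu_t)\ge0.$$
Here $\Xi$ is a sum of martingale differences, with $\mathbb E|\Xi|\le\sqrt{12q\ell}$. In the audit, $R=0$.

In the election, each step is a reference step with probability $1/4$, independently of the past. So $\mathbb E R$ is four times the expected regret of TSALLIS-INF on its own steps. Conditioning on the types and applying Lemma 1 gives $\mathbb ER\le20\sqrt{2q\ell}$.

Survival of $k$ requires $R+|\Xi|>\epsilon\ell/4$. By Markov's inequality, this has probability at most
$$\frac{32\sqrt{q\ell}}{\epsilon\ell/4}=128\sqrt{x_r/\ell}\le\frac{128}{\sqrt a}=\frac1{64}.$$

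**Step 2. The workload of each level.**

For $r\in\mathbb Z$, let
$$w_r=\frac1{3H}\sum_j2^{-|r-j|}H_j.$$
This is the law of the sum of two independent integers, with laws $(H_j/H)_j$ and $(2^{-|z|}/3)_z$. The second law has entropy $\log3+\frac43\log2<3$. The entropy of a sum is at most the sum of the entropies, so
$$\sum_{r\ge0}w_r\le1,\qquad H\sum_{r\ge0}w_r\,\mathrm{Log}(1/w_r)\le4\mathcal H.\tag{3}$$

Consider an election, or an audit with $\hat k=k^*(t)$, started at a step $t$ that is not early. Call level $r$ *regular* if all earlier levels lie in the segment of $t$ and leave a set $S$ with $|S|\ge2$ and $k^*(t)\in S$. Let $\bar x_r=x_r$ if level $r$ is regular, and $\bar x_r=0$ otherwise. With $\|\cdot\|$ denoting the $L^2$ norm, we claim that
$$\|\bar x_r\|\le60Hw_r.\tag{4}$$

We have $\bar x_0=n_0$. Moreover, $\bar x_{r+1}=0$ unless level $r$ is regular and lies in the segment. In that case, Assumption 2 gives $\bar x_{r+1}\le4^{r+1}(2n_r+\xi)$, where $\xi$ counts the survivors whose mean gap exceeds $2^{-r-1}$. As $\xi\le q$, Step 1(ii) bounds the conditional expectation of $\xi^2$ by $q^2/64$. Therefore
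$$\|\bar x_{r+1}\|\le8\cdot4^rn_r+\tfrac12\|\bar x_r\|.$$
We unroll this recursion and use $4^in_i\le\sum_{j\ge i}4^{i-j}H_j$:
$$\|\bar x_r\|\le17\sum_{i=0}^r2^{i-r}4^in_i\le17\sum_jH_j\,2^{-r}4^{-j}\sum_{i=0}^{\min(r,j)}8^i\le20\sum_j2^{-|r-j|}H_j.$$
This proves (4).

**Step 3. Elections rarely fail.**

For an election started at a step that is not early, let $\lambda$ be the total length of its regular levels. By (2) with $v=Hw_r$,
$$\lambda\le2a\sum_{r\ge0}\Big(\bar x_r\,\mathrm{Log}\frac\Lambda{Hw_r}+Hw_r\Big).$$
Together with (2), (3) and (4), this gives
$$\|\lambda\|\le Q:=500a\big(\mathcal H+H\,\mathrm{Log}(\Lambda/H)\big).\tag{5}$$

Call an election started at $t$ *successful* if $t$ is not early and its uninterrupted run stops inside the segment of $t$ with $S=\{k^*(t)\}$. Its length is then $\lambda$. Let $d(t)$ be the number of steps from $t$ to the end of its segment, both included.

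Suppose that $t$ is not early. By Step 1(i) and (4), the probability that a level lying in the segment removes $k^*(t)$ is at most $\sum_r\mathbb E\bar x_r/\Lambda\le60H/\Lambda$. If this does not happen and the election is still unsuccessful, then the first level not contained in the segment is regular, so $\lambda>d(t)$. An election is therefore unsuccessful with probability at most
$$\beta(t)=\begin{cases}1&\text{if $t$ is early,}\\ \min\{1,Q^2/d(t)^2\}+60H/\Lambda&\text{otherwise.}\end{cases}$$
Since $\sum_{d\ge1}\min\{1,Q^2/d^2\}\le2Q$,
$$\sum_{t=1}^T\beta(t)\le Nb+2NQ+60N_0H\le N(b+3Q).\tag{6}$$

**Step 4. A check with a wrong champion.**

Suppose that a check starts at $t$ with $\hat k\ne k^*(t)$ and $\beta(t)\le1/4$. We show the following.

- (i) With probability at least $1/2$, the check changes the champion or lasts $D$ steps.
- (ii) If $D\ge4Q$, it changes the champion with probability at least $1/4$.

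Consider the levels of the uninterrupted audit that fit in its first $\min\{d(t),D\}$ steps. Whether a level fits is known when it starts. These levels satisfy $\sum x_r\le D$ and $\sum X_r\le B$, so their risks (1) sum to at most $1/4$. By Step 1(i), with probability at least $3/4$ none of them removes $k^*(t)$. In that case both $k^*(t)$ and $\hat k$ remain in $S$, and the audit does not stop during these steps.

With probability at least $1/2$, this happens and the election is also successful. The champion then changes if $\lambda\le D$, and otherwise the check lasts $D$ steps. This proves (i). For (ii), it remains to note that $\mathbb P(\lambda>D)\le1/16$ by (5).

**Step 5. The cost of one epoch.**

Fix an epoch $M$, and condition on the history at its start. Call a step *free* if the algorithm decides at that step whether to start a check. Let $D_t$ be the value of $D$ at a free step $t$. We use the following quantities:

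- $\bar B$ is the total length of the checks of the epoch, and $\bar D=K+\bar B/(16M)$, which bounds every $D_t$;
- $D^*=\sqrt{T\mathcal H/M}+4Q$;
- $W$ is the number of free steps with $\hat k\neq k^*(t)$, and $W'$ counts those among them with $D_t\ge D^*$;
- $\Gamma=\mathbb E\sum_{t\text{ in the epoch}}\beta(t)$.

The epoch contributes at most $2\bar B+W$ to $\mathrm{SC}$.

Let $\phi_t\ge0$ be a function of the past and of the uninterrupted runs that would start at $t$. A check starts with probability $1/D_t$, independently of these runs. Hence
$$\mathbb E\sum_{t\text{ starts a check}}D_t\,\phi_t=\mathbb E\sum_{t\text{ free}}\mathbb E[\phi_t\mid\text{past}].\tag{7}$$

*Wrong recommendations.* The expected number of steps with $\beta(t)>1/4$ is at most $4\Gamma$. The sum of $D_t$ over the checks that change the champion is at most $M\bar D$. Its sum over the checks that last $D_t$ steps is at most $\bar B$. Applying (7) to the two events of Step 4 gives
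$$\mathbb EW\le4\Gamma+2\,\mathbb E[M\bar D+\bar B]\le4\Gamma+2MK+3\,\mathbb E\bar B,\tag{8}$$
$$\mathbb EW'\le4\Gamma+4\,\mathbb E[M\bar D]=4\Gamma+4MK+\tfrac14\mathbb E\bar B.\tag{9}$$

*Samples.* Every check belongs to at least one of four classes.

(a) *Checks with $D_t<D^*$.* They start while $B<16MD^*$, so their total length is at most $17MD^*$.

(b) *Checks whose election is unsuccessful.* A check lasts at most $D_t$ steps. By (7), their expected total length is at most $\Gamma$.

(c) *Checks with $D_t\ge D^*$ and $\hat k\ne k^*(t)$.* By (7), their expected total length is at most $\mathbb EW'$.

(d) *Checks with $D_t\ge D^*$, $\hat k=k^*(t)$ and a successful election.* Such a check lies in one segment, and every audit level that it enters is regular. Let $Y_r$ be the sum of $\bar x_r$ over all audits started at steps that are not early and satisfy $D_t\ge D^*$ and $\hat k=k^*(t)$. By (4) and (7),
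$$\mathbb EY_r\le60Hw_r\,T/D^*.\tag{10}$$

The following bounds hold on every sample path. Set $U=4(\bar B+\bar D)$, $\eta=1/(96a)$ and $v_r=\eta w_rU$. Every audit of the epoch has $1/\delta_r\le U/(X_r+x_r)$. Fix $r$, and consider the checks of class (d) that enter audit level $r$.

- A check that starts with $X_r\ge v_r$ spends at most $2a\,x_r\mathrm{Log}(1/(\eta w_r))$ steps at this level.
- Among the checks that start with $X_r<v_r$, those before the last spend fewer than $v_r$ steps there in total, since these steps are added to $X_r$.
- By (2), the last of them spends at most $2a\,x_r\mathrm{Log}(U/x_r)\le2a\,x_r\mathrm{Log}(1/(\eta w_r))+2a\,v_r$ steps there.

The total length of class (d) is thus at most
$$2a\sum_{r\ge0}Y_r\,\mathrm{Log}\frac1{\eta w_r}+3a\eta U.$$
The last term equals $U/32\le\bar B/4+K$. By (2), (3) and (10), the first term has expectation $O(T\mathcal H/D^*)$.

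Adding the four classes and using (9), we obtain
$$\mathbb E\bar B\le17MD^*+5\Gamma+5MK+O(T\mathcal H/D^*)+\tfrac12\mathbb E\bar B.$$
As $\bar B\le T$, the last term can be moved to the left. By (8), the choice of $D^*$ and $K\le Q$, the expected cost of the epoch is
$$O\big(\sqrt{MT\mathcal H}+MQ+\Gamma\big).\tag{11}$$

**Step 6. The number of changes.**

Let $\hat N$ be the total number of changes of champion. At most $N-1$ checks meet more than one segment. A change made by any other check is *true* if it installs the best arm of its segment, and *false* otherwise. Let $F$ be the number of false changes. Two true changes in the same segment are separated by a false one. Hence there are at most $N+F$ true changes, and $\hat N\le2N+2F$.

A false change requires an election level lying in the segment to remove its best arm. By Step 1(i),
$$\mathbb EF\le\frac1\Lambda\,\mathbb E\sum x_r,$$
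where the sum runs over all election levels actually entered during the game.

Since $x_r\le4x_{r-1}\le4\ell_{r-1}$ for $r\ge1$, a check of length $\sigma$ contributes at most $K+4\sigma$ to this sum. Every check not cut by the horizon lasts at least $K$ steps, because $D\ge K$ and $\ell_0\ge K$ in both copies. The sum is therefore at most $5T+K\le6T$. It follows that $\mathbb EF\le6N_0$ and $\mathbb E\hat N\le14N$.

**Step 7. Summing over the epochs.**

Let $\bar M$ be the parameter of the last epoch reached. The earlier epochs contain $\bar M-N_0$ changes, so $\mathbb E\bar M\le15N$. Over the epochs reached, $\sum M\le2\bar M$ and $\sum\sqrt M\le4\sqrt{\bar M}$. We sum (11), and apply Jensen's inequality and (6):
$$\mathbb E[\mathrm{SC}]=O\big(\sqrt{NT\mathcal H}+NQ+Nb\big).$$

Finally, $N\mathcal H\le\sqrt{NT\mathcal H}$. Since $\mathrm{Log}\,u\le\sqrt u$ for $u\ge1$,
$$NH\,\mathrm{Log}\frac\Lambda H\le NH\,\mathrm{Log}\frac T{NH}+NH\log\frac N{N_0}\le\sqrt{NTH}+NH\log\frac N{N_0}.$$
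These two inequalities bound $NQ$ and complete the proof. □

### A.2 Proof of Corollary 1

Complete the last period by repeating the distributions of step $T$. This preserves Assumption 1 and the number of segments. Suppose that the period of length $2^i$ meets $N_i\le N$ segments. By Theorem 1, its expected cost is
$$O\big(\sqrt{N2^i\mathcal H}+HN_i\log N_i\big).$$
We have $\sum_i(N_i-1)\le N-1$ and $N_i\log N_i\le2(N_i-1)\log N$. Summing over the periods gives $O(\sqrt{NT\mathcal H}+NH\log N)$.

The other bound follows from $\mathrm{SC}\le2T$ and $\min\{T,NH\log N\}\le\sqrt{NTH\log N}$. □

### A.3 Proof of Corollary 2

Set $b=K\tau_0$, and let $I$ be an interval in a segment that avoids its first $b$ steps. Apply the hypothesis to the $\tau_0$ intervals of length $K$ just before $I$, followed by $\lfloor|I|/2\rfloor$ intervals of length $2$. As gaps lie in $[0,1]$, every suboptimal arm satisfies
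$$\tau_0+\tfrac12\sum_{t\in I}\Delta_k(t)\ge\lfloor|I|/2\rfloor\,\Delta,\qquad\text{hence}\qquad\sum_{t\in I}\Delta_k(t)\ge|I|\Delta-3\tau_0.$$
Its mean gap on $I$ is thus at least $\Delta/2$ whenever $|I|\ge6\tau_0/\Delta$.

We check Assumption 2 for the flat profile $g=\min\{\Delta/2,\sqrt{\Delta/(6\tau_0)}\}$. If $2^{-r}\ge g$, then $n_r=K-1$ and there is nothing to prove. Otherwise $|I|\ge4^r>6\tau_0/\Delta$, so every suboptimal arm has a mean gap of at least $\Delta/2>2^{-r-1}$.

For this profile, $\mathcal H=O(K(1+\tau_0\Delta)/\Delta^2)$. The claim follows from Theorem 1, $\mathrm{SC}\le2T$ and $\min\{T,Nb\}\le\sqrt{NKT\tau_0}$. □

### A.4 Proof of Theorem 2

We build two kinds of random blocks, show that every player pays on one of them, and then concatenate blocks. Hiding a raised arm in a poorly explored block follows Garivier and Moulines [11]. The entropy argument of Step 2 adapts those of Farrell [10] and of Chen, Li and Qiao [8]. Throughout, the player observes the reward of $k_t$ for free.

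**Step 1. Quiet blocks and planted blocks.**

A block has $D$ steps and constant Bernoulli means. Let $m=K-1$. Arm $K$ has mean $1/2$. Each arm $k\in[m]$ receives an independent label $L_k\in[m]\cup\{\infty\}$, with $\mathbb P(L_k=i)=1/(10m)$ for each $i\in[m]$. Its mean is $1/2-g_{L_k}$, where $g_\infty=1/4$. Define the events

- $A$: for every $j\in[m]$, at most $j$ arms have a label at most $j$;
- $A_k$: for every $j\in[m]$, fewer than $j$ arms other than $k$ have a label at most $j$.

The event $A_k$ is contained in $A$ and is independent of $L_k$. By a union bound,
$$\mathbb P(A_k^c)\le\sum_{j=1}^m\binom mj\Big(\frac j{10m}\Big)^j\le\sum_{j\ge1}(e/10)^j<\frac12.$$

In a *quiet* block, the labels are conditioned on $A$. Arm $K$ is best and the $j$-th smallest label is at least $j$, so Assumption 1 holds.

In a *planted* block, an arm $J$ is drawn uniformly from $[m]$ and given mean $1/2+g_1$, and the other labels are conditioned on $A_J$. Arm $K$ has gap $g_1$ and the $j$-th smallest remaining label is at least $j+1$, so Assumption 1 holds again.

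Let $\mathbb P_+$ be the law of a planted block. For $i\in[m]$, let $\mathbb P_i$ be the same law with the mean of $J$ replaced by $1/2-g_i$. A *visit* to an arm is a step at which it is recommended or sampled. Let $V_k$ count the visits to $k$, and set $V=V_J$ and $e_i=\mathbb E_i[V]$.

A planted block costs at least $D-V$. A quiet block costs at least $\sum_{k\le m}V_k$, and
$$\sum_{k\le m}\mathbb E[V_k\mid A]\ge\sum_{k\le m}\sum_{i\le m}\frac{\mathbb P(A_k)}{10m}\,\mathbb E[V_k\mid L_k=i,A_k]\ge\frac1{20}\sum_{i\le m}e_i.\tag{12}$$

**Step 2. One of the two blocks is expensive.**

We show that, for every randomized player, either the planted block has expected cost at least $D/16$, or the quiet block has expected cost $\Omega(\min\{D,\mathcal H\})$.

The first alternative holds if $\mathbb P_+(V<D/2)>1/8$. So assume that $\mathbb P_+(V<D/2)\le1/8$.

The laws $\mathbb P_i$ and $\mathbb P_+$ differ only in the rewards of $J$. The Bernoulli relative entropy satisfies
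$$\mathrm{kl}\big(\tfrac12-g_i,\tfrac12+g_1\big)\le\frac{(2g_i)^2}{3/16}\le22g_i^2.$$
We apply the chain rule for relative entropy, as in [6], to the joint law of $J$, the other labels and the transcript. It gives
$$\mathrm{KL}(\mathbb P_i,\mathbb P_+)\le22g_i^2e_i.\tag{13}$$

Let $\gamma=2^{-10}$ and $u_i=\min\{D/2,\gamma g_i^{-2}\}$. Stop the transcript just before the reward of the $\lceil u_i\rceil$-th visit to $J$ is revealed. The stopped transcript determines the event $\{V<u_i\}$, and the corresponding relative entropy is at most $22g_i^2u_i\le22\gamma$. By Pinsker's inequality,
$$\mathbb P_i(V<u_i)\le\tfrac18+\sqrt{11\gamma}\le\tfrac14.\tag{14}$$
If some $u_i$ equals $D/2$, then $e_i\ge3D/8$ and (12) concludes. Assume from now on that $u_i=\gamma g_i^{-2}$ for all $i$.

For each nonempty group $G_r$, let $\alpha_r=\min_{i\in G_r}g_i^2e_i$. Sums over $r$ below run over these groups. By (14), $\alpha_r\ge3\gamma/4$. Define
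$$E_r=\{\gamma4^r\le V\le16\alpha_r4^r\}.$$
Let $i$ attain the minimum in $\alpha_r$. Since $4^r\le g_i^{-2}<4^{r+1}$, the event $E_r$ contains $\{u_i\le V\le4e_i\}$. By (14) and Markov's inequality, $\mathbb P_i(E_r)\ge1/2$. Data processing in (13), with $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, then gives
$$\mathbb P_+(E_r)\ge\tfrac14e^{-44\alpha_r}.$$

On the other hand, these events cannot overlap much. None occurs if $V=0$, and otherwise
$$\sum_r\frac{\mathbf 1_{E_r}}{\alpha_r}\le\sum_{r:\ \gamma4^r\le V}\frac{16\cdot4^r}V\le\frac{64}{3\gamma}.$$
Taking expectations under $\mathbb P_+$ and using $1/\alpha\ge e^{-\alpha}$, we obtain
$$\sum_re^{-45\alpha_r}\le\frac{256}{3\gamma}\le e^{12}.$$
Gibbs' inequality, applied to the distribution $(H_r/H)_r$, now yields
$$45\sum_r\alpha_rH_r\ge H(\mathrm{Ent}-12).$$
We also have $\sum_r\alpha_rH_r\ge3\gamma H/4$. Together, these give
$$\sum_ie_i\ge\sum_r\alpha_rH_r=\Omega(\mathcal H),$$
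and (12) concludes this step.

**Step 3. Concatenation.**

Take $D=\min\{T,\lceil\sqrt{T\mathcal H/N}\rceil\}$. We form $\lfloor T/D\rfloor\ge T/(2D)$ independent blocks, whose kinds are fixed one after another before the game.

Once the kinds of the earlier blocks are fixed, the earlier history is independent of the next block. It acts as internal randomness for the player, so Step 2 applies. Make the next block planted if its expected cost would be at least $D/16$, and quiet otherwise.

If $\lfloor N/2\rfloor$ planted blocks are placed, stop the construction and keep the means of the last one until step $T$. Otherwise, fill the leftover steps with part of a quiet block. In both cases there are at most $2\lfloor N/2\rfloor-1\le N-1$ switches.

The expected cost is at least $\lfloor N/2\rfloor D/16$ in the first case, and $\Omega(\frac TD\min\{D,\mathcal H\})$ in the second. Hence
$$\mathbb E[\mathrm{SC}]=\Omega\big(\min\{ND,\ T,\ T\mathcal H/D\}\big).$$
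We have $ND\ge\min\{T,\sqrt{NT\mathcal H}\}$. Since $D\le\max\{1,2\sqrt{T\mathcal H/N}\}$ and $\mathcal H\ge1$, we also have $T\mathcal H/D\ge\min\{T,\frac12\sqrt{NT\mathcal H}\}$.

The claimed bound thus holds on average over the random means. These means are drawn before the game, so it holds for at least one fixed environment. □
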